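# Polynomial-size linear formulations for quadratic optimization with M-matrices and bounded semi-continuous variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the epigraph of a convex quadratic function with non-positive off-diagonal coefficients, indicator variables, and lower and upper bounds on the continuous variables. Atamtürk and Gómez described its convex hull for the function $(y_1-y_2)^2$. We describe the convex hull for every M-matrix, in every dimension and for arbitrary bounds. Our main result is that this convex hull is approximated within $\varepsilon$ by a linear extended formulation of size polynomial in the dimension and $\log(1/\varepsilon)$. The size does not depend on the sparsity, the rank or the condition number of the matrix. For rational data the formulation can be constructed in polynomial time.

## 1. Introduction

Let $N=\{1,\dots,n\}$, and let $Q$ be an M-matrix, that is, $Q\succeq0$ and $Q_{ij}\le0$ for $i\ne j$. Write $q(y)=y'Qy$. Given finite bounds $\underline y\le\overline y$, we are interested in the set
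$$S=\{(x,y,t)\in\{0,1\}^N\times\mathbb R^N\times\mathbb R:\ q(y)\le t,\ \ \underline y_ix_i\le y_i\le\overline y_ix_i\ \ (i\in N)\}.$$
It appears in sparse signal estimation, image segmentation and portfolio models with fixed costs.

The main theorem of Atamtürk and Gómez [2] describes $\operatorname{conv}(X)$, where $X$ is the case $q=(y_1-y_2)^2$, $0\le y\le x$. For larger $n$ they apply this description term by term, which gives only a relaxation. Convex hulls for more general quadratics in two variables were obtained later [1, 10, 14].

Optimization over $S$ is better understood than its convex hull. Extending a result of [2], Han and Gómez [13] show that it reduces to submodular minimization for arbitrary bounds and linear terms. For unbounded variables, Liu et al. [16] give a semidefinite relaxation with exponentially many polymatroid inequalities, which is exact when the linear coefficients of $y$ have one sign.

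Compact exact or approximate convexifications, again for unbounded variables, are known for low-rank, banded and certain sparse matrices [9, 11, 17]. Two-sided bounds bring difficulties of their own. For possibly non-convex submodular quadratics on a box, the standard semidefinite relaxation is exact for $n\le3$ and fails for $n=4$ [8]. One can always discretize $y$ and use a minimum cut formulation [3, 15], but accuracy $\varepsilon$ then costs a power of $1/\varepsilon$.

Our contributions are the following.

(i) We describe $\operatorname{conv}(S)$ for every M-matrix (Theorem 1). This is a short consequence of the submodularity found in [2, 13] and the greedy construction of Edmonds and Lovász [18].

(ii) We give a linear formulation of size polynomial in $n$ and $\log(1/\varepsilon)$ that approximates $\operatorname{conv}(S)$ within $\varepsilon$, with no further assumption on $Q$ or the bounds (Theorem 2). This is the main result. To our knowledge no such formulation, linear or conic, was known.

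(iii) We deduce that one polynomial-size linear program solves the mixed-integer problem exactly for all objectives of a given bit length (Corollary 1).

The key idea is that, at any given accuracy, the points at which an inequality is nearly tight have only polynomially many distinguishable values in each coordinate. These values depend on the inequality, but they can be told apart by their residues modulo a small integer. The formulation therefore records only residues, together with the scale at which each coordinate should be read.

Several ingredients are borrowed. Separation by residues is the hashing idea of [12]. The multiscale representation of a square underlies sawtooth relaxations [5]; see also [6]. The lifting is of Sherali–Adams type [20]. Monotone couplings and dual potentials for submodular functions of continuous variables appear in [3].

*Outline.* Section 2 contains preliminaries. Section 3 describes the convex hull. Section 4 states the main theorem and analyzes the inequalities of Section 3. Section 5 constructs the formulation and proves the theorem. Section 6 concludes.

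*Notation.* We write $\wedge$ and $\vee$ for the componentwise minimum and maximum, $\{a\}$ for the fractional part of a number $a$, and $\lfloor a\rfloor_2$ for the largest integer power of two not exceeding $a>0$. A dyadic interval has the form $[k2^z,(k+1)2^z)$ with $k,z\in\mathbb Z$. The letter $A$ stands for a bound that is polynomial in $n$ alone and may change between occurrences.

## 2. Preliminaries

### 2.1. Ordered states

For $i\in N$, let $J_{i0},\dots,J_{im_i}$ be nonempty compact intervals with $\max J_{i,c-1}\le\min J_{ic}$. Variable $i$ is in *state* $c$ if $y_i\in J_{ic}$ and its binary variables $x_{i1},\dots,x_{im_i}$ consist of $c$ ones followed by zeros. Let $Z$ be the set of points $(x,y)$ at which every variable is in some state. Let $\mathcal B(x)$ be the box of feasible $y$ for given $x$, and put
$$\widehat S=\{(x,y,t):(x,y)\in Z,\ q(y)\le t\}.$$

The set $S$ is an affine image of such a set, with $y$ and $t$ unchanged:

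- If $\underline y_i\ge0$, use the intervals $[0,0],[\underline y_i,\overline y_i]$ and $x_i=x_{i1}$.
- Otherwise, if $\overline y_i\le0$, use $[\underline y_i,\overline y_i],[0,0]$ and $x_i=1-x_{i1}$.
- In the remaining case split by sign, as in [13]. Use $[\underline y_i,0],[0,0],[0,\overline y_i]$ and $x_i=1-x_{i1}+x_{i2}$.

We therefore work with $\widehat S$ and $m_i\le2$. If $\underline y\ge0$, then $\widehat S=S$.

The polytope $\operatorname{conv}(Z)$ is given by
$$1=x_{i0}\ge x_{i1}\ge\dots\ge x_{i,m_i+1}=0,\qquad y_i\in\sum_c(x_{ic}-x_{i,c+1})J_{ic}.\tag{1}$$
The set $Z$ is closed under $\wedge$ and $\vee$. Since $Q_{ij}\le0$, the sum $f$ of $q$ and any separable function is submodular: $f(z\wedge\tilde z)+f(z\vee\tilde z)\le f(z)+f(\tilde z)$ [21].

### 2.2. Two previous results

We use the following facts.

- For $k\ge7$, the least common multiple of $1,\dots,k$ is at least $2^k$ [19].
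- In fixed dimension, a polynomial of fixed degree can be summed over the integer points of a rational polytope in polynomial time [4, 7].

## 3. The convex hull

Let $m=\sum_im_i$. A *chain* is a sequence $0=x^0\le x^1\le\dots\le x^m=1$ of feasible binary vectors in which step $k$ raises a single coordinate $\pi(k)$. For $b\in\mathbb R^N$, let $\phi_k=\min\{q(y)+b'y:y\in\mathcal B(x^k)\}$. The corresponding *chain inequality* is
$$t+b'y\ \ge\ \phi_0+\sum_{k=1}^m(\phi_k-\phi_{k-1})x_{\pi(k)}.\tag{2}$$
Let $\sigma(x,y)$ be its slack at $t=q(y)$.

The minimizers $\gamma^k$ defining $\phi_k$ can be chosen nondecreasing in $k$. Indeed, by submodularity, the join of $\gamma^{k-1}$ with a minimizer over $\mathcal B(x^k)$ is again such a minimizer. Put $z^k=(x^k,\gamma^k)$.

**Lemma 1.** *Inequality (2) is valid for $\widehat S$. Moreover, for $z\in Z$ and $1\le k\le m$, the point $(z\vee z^{k-1})\wedge z^k$ has the form $(x^{k'},\tilde y)$ with $k'\in\{k-1,k\}$ and $q(\tilde y-\gamma^{k'})\le\sigma(z)$.*

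*Proof.* The function $\sigma$ is submodular and vanishes at every $z^k$. Apply submodularity to the pair $z,z^0$ and then to the pairs $z\vee z^{k-1},z^k$. Adding the inequalities gives
$$\sigma(z)\ge\sigma(z\wedge z^0)+\sum_{k=1}^m\sigma\big((z\vee z^{k-1})\wedge z^k\big)+\sigma(z\vee z^m).$$
Every point on the right has its binary part in the chain. Optimality of $\gamma^k$ gives $\sigma(x^k,y)\ge q(y-\gamma^k)\ge0$ on $\mathcal B(x^k)$. Both claims follow. ∎

**Theorem 1 (Convex hull).** *The set $\operatorname{conv}(\widehat S)$ is described by (1) and the chain inequalities. Suppose $(x,y)$ satisfies (1), and sort $x$ to write it as a convex combination $\sum_k\lambda_kx^k$ along a chain. Then $(x,y,t)\in\operatorname{conv}(\widehat S)$ if and only if*
$$t\ \ge\ \min\Big\{\sum_k\lambda_kq(y^k):\ \sum_k\lambda_ky^k=y,\ \ y^k\in\mathcal B(x^k)\Big\}.\tag{3}$$

*Proof.* The members of the chain in which $i$ has state $c$ have total weight $x_{ic}-x_{i,c+1}$. Hence the problem in (3) is feasible by (1), and (3) implies membership in $\operatorname{conv}(\widehat S)$. Membership implies all inequalities (2) by Lemma 1.

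Finally, let $b$ be an optimal multiplier of the equation in the convex quadratic program (3). The optimal value is $\sum_k\lambda_k\phi_k-b'y$. Thus (2), for this $b$ and this chain, implies (3). ∎

**Example 1.** Let $q=(y_1-y_2)^2+(y_2-y_3)^2$ and $0\le y\le x$. At $x=(\frac12,1,1)$, $y=(\frac14,\frac14,0)$, applying $\operatorname{conv}(X)$ to both terms gives $t\ge\frac1{16}$. Formula (3) gives
$$t\ge\min_{0\le a\le1/2}\tfrac12\big(3a^2+(\tfrac12-a)^2\big)=\tfrac3{32}.$$

## 4. The slack of a chain inequality

This section and the next prove the following result.

**Theorem 2 (Compact formulation).** *Let $Q$ be any M-matrix, let $0<\varepsilon\le\frac12$, and put $R=\sum_iQ_{ii}\max\{\underline y_i^2,\overline y_i^2\}$. There is a polyhedron $P$ with*
$$\operatorname{conv}(S)\subseteq P\subseteq\{(x,y,t):(x,y,t+\varepsilon R)\in\operatorname{conv}(S)\}$$
*that has a linear extended formulation with $(n+\log(1/\varepsilon))^{O(1)}$ variables and constraints. For rational data it can be constructed in time polynomial in the input length and $\log(1/\varepsilon)$. The same holds for $\widehat S$.*

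**Remark 1.** Size $\Omega(\log(1/\varepsilon))$ is necessary already for $n=1$. Approximating a parabola takes $\Omega(\varepsilon^{-1/2})$ edges, and a formulation with $k$ inequalities has at most $2^k$ faces.

### 4.1. Normalization

It suffices to obtain error $A\varepsilon R$ for $\varepsilon\le(n+1)^{-2}$. The case $R=0$ is trivial. Drop the variables fixed at zero, and scale so that $\max\{|\underline y_i|,|\overline y_i|\}=1$ and $R=1$.

Add $\varepsilon((n+1)I-\mathbf 1\mathbf 1')$ to $Q$. This changes $q$ by at most $A\varepsilon$ on $Z$. Now $Q\succeq\varepsilon I$ and $Q_{ij}\le-\varepsilon$ for $i\ne j$. Since $Q^{-1}\ge0$ entrywise, the vector $\xi=Q^{-1}\mathbf 1$ satisfies $1/Q_{ii}\le\xi_i\le\sqrt n/\varepsilon$. In the variables $y_i/\xi_i$, which we again call $y_i$,
$$q(y)=y'Qy=\sum_{0\le j<i\le n}w_{ij}(y_i-y_j)^2,\qquad y_0=0,\quad w_{ij}=w_{ji}>0.$$
We regard the pairs $ij$ as edges of a complete graph on $N\cup\{0\}$. Node $0$ has the single interval $[0,0]$. The endpoints of the intervals of node $i$ are its *walls*, and $d_i(\theta)$ is the distance from $\theta$ to them. The weights, their reciprocals and the walls are all bounded in absolute value by $(n/\varepsilon)^{O(1)}$.

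Let $\bar b$ bound all partial derivatives of $q$ on $Z$ in absolute value. If $b_i\ge\bar b$, every $\gamma^k_i$ is at the lower end of its interval. Increasing $b_i$ further only adds to (2) a multiple of an inequality in (1). The case $b_i\le-\bar b$ is symmetric. So we need only consider $|b_i|\le\bar b$, and then $\sigma\le(n/\varepsilon)^{O(1)}$ on $Z$.

For the rest of this section, fix one such chain inequality. For the analysis only, give each variable a new first and a new last state, consisting of its smallest and its largest wall. Extend the chain at both ends through these states. This leaves $\sigma$ unchanged on the original $Z$. The points $\gamma^k$ now run from the lowest to the highest corner of the bounding box $\mathcal B$ of the feasible $y$.

### 4.2. A pairwise decomposition

Suppose step $k$ changes the state of $i$. Move $y_i$ from $\gamma_i^{k-1}$ to $\gamma_i^k$, and minimize $q(y)+b'y$ over the other variables in their current intervals. The minimizer of this strictly convex parametric quadratic program is continuous and piecewise linear. It is nondecreasing by submodularity. Concatenating the steps gives a path $\gamma(\tau)$ through all $\gamma^k$.

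Let $v\ge0$ be the velocity on a segment of the path. In step $k$, each $j\ne i$ either rests at a wall or has $2(Q\gamma)_j+b_j=0$, and hence $(Qv)_j=0$. Thus $v_i(Qv)_i=v'Qv>0$. Since all weights are positive, we conclude that
$$(Qv)_j\ge0\ \text{ and }\ v_j>0\quad\text{whenever }\gamma_j(\tau)\text{ is not a wall.}\tag{4}$$

Define continuous functions $\psi_{ij}$ by $\psi_{ij}'(\gamma_i(\tau))=2w_{ij}(\gamma_i(\tau)-\gamma_j(\tau))$ between walls, and put $\psi_{0i}=0$. Between walls these functions are $C^1$ and piecewise quadratic, with
$$\psi_{ij}''=2w_{ij}(v_i-v_j)/v_i.\tag{5}$$
Let $D_{ij}(\alpha,\beta)=w_{ij}(\alpha-\beta)^2-\psi_{ij}(\alpha)-\psi_{ji}(\beta)$, shifted by a constant so that it vanishes at the start of the path. Then
$$\sigma=\sum_{j<i}D_{ij}(y_i,y_j)+\sum_{i\in N}U_i,\qquad U_i=\sum_{j\ne i}\psi_{ij}(y_i)+b_iy_i+\text{a constant depending on the state of }i,$$
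where we normalize each $U_i$ to vanish at the start.

**Lemma 2.** *Each $U_i$ is nonnegative on $Z$. Each $D_{ij}$ is nonnegative on $\mathcal B$, vanishes on the path, and satisfies, for all $\tau$,*
$$D_{ij}(\alpha,\beta)\ge2w_{ij}(\alpha-\gamma_i(\tau))(\gamma_j(\tau)-\beta).\tag{6}$$

*Proof.* The derivative of $D_{ij}$ along the path is zero. Its partial derivative at $\alpha=\gamma_i(\tau)$ is $2w_{ij}(\gamma_j(\tau)-\beta)$, and symmetrically for $\beta$. So $D_{ij}$ does not decrease as one moves horizontally or vertically away from the curve $(\gamma_i,\gamma_j)$, and $D_{ij}\ge0$. The two sides of (6) differ by $D_{ij}(\alpha,\gamma_j(\tau))+D_{ij}(\gamma_i(\tau),\beta)\ge0$.

During a step of another variable, $U_i$ has derivative $(2(Q\gamma)_i+b_i)v_i=0$. Since $\sigma(z^k)=0$, induction shows that $U_i$ vanishes at every $z^k$ and throughout such steps. Any remaining value $y_i\in J_{ic}$ is visited in the step in which $i$ enters or leaves state $c$. That point of the path, with $i$ in state $c$, belongs to $Z$. There $U_i=\sigma\ge0$. ∎

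Assign $U_i$ to the edge $i0$. We obtain
$$\sigma=\sum_{e=ij}F_e(y_i,\ y_j,\ y_i-y_j),\qquad F_e(u)=g_1(u_1)+g_2(u_2)+g_3(u_3),\quad g_3(u_3)=w_eu_3^2.\tag{7}$$
We suppress the dependence of $g_1,g_2$ on the edge and the states. For a fixed state of $i$, the functions of $y_i$ in (7) add up to an affine function.

The *defect* of a triple $u$ is $\partial u=u_1-u_2-u_3$. For given states, $u$ is *exact* if $\partial u=0$ and $u_1,u_2$ lie in their state intervals. By Lemma 2, $F_e\ge0$ on exact triples.

### 4.3. Length scales

Let $\rho(i,j)$ be the minimum, over paths from $i$ to $j$, of the largest $w_e^{-1/2}$ on the path, with $\rho(i,i)=0$. This is an ultrametric. Along an optimal path, the Cauchy–Schwarz inequality gives
$$|\xi_i-\xi_j|\le\rho(i,j)\Big(n\sum_{kl\text{ on the path}}w_{kl}(\xi_k-\xi_l)^2\Big)^{1/2}.\tag{8}$$

Fix an accuracy $\eta>0$ and define
$$h_i(y)=\min_{0\le j\le n}\max\{d_j(y_j),\ \sqrt\eta\,\rho(i,j)\},\qquad \ell_i(\theta)=\min_\tau\max\{|\gamma_i(\tau)-\theta|,\ h_i(\gamma(\tau))\}.$$
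The function $h_i$ does not depend on the inequality. The function $\ell_i$ does, but it has a single argument. It is 1-Lipschitz, at most $d_i$, and positive away from the walls.

For a triple on $e=ij$, write $\ell(u_1)=\ell_i(u_1)$, $\ell(u_2)=\ell_j(u_2)$ and $\ell(u_3)=\sqrt{\eta/w_e}$. Call $u$ *$\chi$-close* to $u^\circ$ if $|u_k-u_k^\circ|\le\chi\,\ell(u_k^\circ)$ for $k=1,2,3$.

**Lemma 3.** *If $h_i(\gamma(\tau))\ge H>0$ at a time $\tau$ interior to a segment, then $\sum_j|\psi_{ij}''(\gamma_i(\tau))|\le(n+1)^2\eta/H^2$. Consequently $|g_k''|\le(n+1)^2\eta/\ell(u_k)^2$ almost everywhere within distance $\ell(u_k)$ of $u_k$.*

*Proof.* Let $C=\{j:\sqrt\eta\rho(i,j)<H\}$. No node of $C$ is at a wall. The edges leaving $C$ have total weight $W\le(n+1)^2\eta/(4H^2)$.

Regard $w_{jk}(v_j-v_k)$ as a flow from $j$ to $k$. By (4), every node of $C$ has nonnegative net outflow. The set $C'=\{j\in C:v_j<v_i\}$ sends nothing to $C\setminus C'$. Hence the flow from $i$ into $C'$ is at most the flow from $C'$ to nodes outside $C$. It follows that the total outflow of $i$ is at most $v_iW$, and its inflow is no larger. Now use (5). The last claim follows from the definition of $\ell$. ∎

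**Lemma 4.** *There are sets $\Gamma_i\subset\mathbb R$ of size $O(n^2)$, independent of $\eta$, such that every $(x,y)\in Z$ with $\sigma(x,y)\le\eta$ satisfies*
$$h_i(y)/A\le\ell_i(y_i)\le Ah_i(y),\qquad\operatorname{dist}(y_i,\Gamma_i)\le Ah_i(y).$$

*Proof.* Let $\Phi=\sum D_{ij}$. This function is submodular and nonnegative on $\mathcal B$, zero on the path, and at most $\sigma$ on $Z$. By (4) and (5), $\Phi-q$ is separable and concave between walls. We first show that, for $y,z\in\mathcal B$,
$$\Phi(y),\Phi(z)\le\eta,\quad|z_i-y_i|\le h_i(y)/4\quad\Longrightarrow\quad h_i(z)\ge h_i(y)/A.\tag{9}$$

Let $H=h_i(y)>0$ and define $C$ as in Lemma 3. Then $d_j(y_j)\ge H$ on $C$. Put $\Delta=(z-y)_+$. Let $\xi_j=(H-\Delta_j)_+$ on $C$ and $\xi_j=0$ elsewhere. Submodularity gives $\Phi(y+\Delta)\le2\eta$. By concavity between walls,
$$0\le\Phi(y-\xi/2)+\Phi(y+\Delta+\xi/2)\le3\eta+\xi'Q\Delta+q(\xi)/2.$$
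An edge $kl$ inside $C$ contributes at most $-w_{kl}(\xi_k-\xi_l)^2/2$ to the last two terms. An edge leaving $C$ contributes at most $w_{kl}H^2/2\le\eta/2$. Hence the sum of $w_{kl}(\xi_k-\xi_l)^2$ over the edges inside $C$ is at most $A\eta$.

Optimal paths from $i$ to $j\in C$ stay in $C$, and $\xi_i\ge3H/4$. By (8), $\xi_j\ge H/2$ whenever $\sqrt\eta\rho(i,j)\le H/A$, for a suitable $A$. For these $j$ we have $z_j\le y_j+H/2$, and symmetrically $z_j\ge y_j-H/2$. So $d_j(z_j)\ge H/2$, which proves (9).

Applying (9) with $z=\gamma(\tau)$ gives the lower bound on $\ell_i(y_i)$. Exchanging the two points, with $\gamma_i(\tau)=y_i$, gives the upper bound.

Finally, let $j$ attain the minimum in $h_i(y)$, and let $\beta$ be its wall nearest to $y_j$. Choose $k$ with $\gamma_i^{k-1}\le y_i\le\gamma_i^k$. In Lemma 1, $\tilde y_i=y_i$, and $\tilde y_j$ is within $h_i(y)$ of the median of $\gamma_j^{k-1},\beta,\gamma_j^k$. By (8), $y_i$ is within $(\sqrt n+1)h_i(y)$ of
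$$\gamma_i^{k'}-\gamma_j^{k'}+\operatorname{median}(\gamma_j^{k-1},\beta,\gamma_j^k).$$
Let $\Gamma_i$ consist of all numbers of this form. ∎

Call $g_1'(u_1)$, $-g_2'(u_2)$ and $-g_3'(u_3)$ the *slopes* at $u$.

**Lemma 5.** *Let $u^\circ$ be exact with $F_e(u^\circ)\le\eta$.*

*(a) There is a number $\nu$ within $A\eta/\ell(u_k^\circ)$ of the $k$-th slope at $u^\circ$, for every $k$ with $\ell(u_k^\circ)>0$. If $u$ is $\chi$-close to $u^\circ$ and $\chi\le1$, then $|F_e(u)-\nu\,\partial u-F_e(u^\circ)|\le A\chi\eta$.*

*(b) Fix the states and $\theta_i,\theta_j$. The third coordinates of all such $u^\circ$ with $|u_1^\circ-\theta_i|\le\ell_i(\theta_i)/2$ and $|u_2^\circ-\theta_j|\le\ell_j(\theta_j)/2$ lie in an interval of length $A\sqrt{\eta/w_e}$.*

*Proof.* (a) Take two coordinates whose smaller length is $r>0$. Move both by $r$, in either direction, so that the defect stays zero. Since $F_e$ stays nonnegative, Lemma 3 shows that their slopes differ by at most $A\eta/r$. Let $\nu$ be the slope of a coordinate of largest length. The second claim follows from Taylor's formula and Lemma 3.

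(b) Put $\lambda=\sqrt{\eta/w_e}$. The claim is immediate if $\ell_i(\theta_i),\ell_j(\theta_j)\le\lambda$. Suppose, say, that $\ell_i(\theta_i)>\lambda$. By (a) and Lemma 3, the third slope $-2\eta u_3^\circ/\lambda^2$ is within $A\eta/\lambda$ of $g_1'(\theta_i)$. ∎

The last lemma of this section assembles solutions on individual edges into one point of $Z$.

**Lemma 6.** *There is $\kappa\in(0,\frac1{10}]$, depending only on $n$ and with $1/\kappa$ polynomial in $n$, for which the following holds. Fix states, and points $\theta_j$ in their intervals. Suppose every edge $e=ij$ has an exact triple with*
$$F_e(u)\le\kappa^2\eta,\qquad|u_1-\theta_i|\le3\kappa\ell_i(\theta_i),\qquad|u_2-\theta_j|\le3\kappa\ell_j(\theta_j).$$
*Then some $(x,y)\in Z$ has $\sigma(x,y)\le\eta$ and $|y_j-\theta_j|\le\ell_j(y_j)/2$ for all $j$.*

*Proof.* Put $W=(n+1)\sqrt n$. Repeatedly choose an uncovered node $r$ with largest $H=\ell_r(\theta_r)$, and cover the ball $\{j:\sqrt\eta\rho(r,j)\le H/W\}$. These balls are disjoint because $\rho$ is an ultrametric. In particular, $\ell_j(\theta_j)\le H$ in the ball of $r$. In this ball set $y_j=\gamma_j(\tau_0)$, where $\gamma_r(\tau_0)=\theta_r$.

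If $H=0$, the ball is a single node, which does not move. Suppose $H>0$. Then node $0$ is not in the ball. While $|\gamma_r(\tau)-\theta_r|<H$, every node $j$ of the ball has $h_j(\gamma(\tau))\ge H$.

The ball has a spanning tree with weights at least $W^2\eta/H^2$. By Lemma 3 and (5), at these times the velocities at the ends of a tree edge differ by a factor of at most $1+\frac1{2n}$. So all velocities in the ball are within a factor $2$ of $v_r$. Hence these times include all those with $|\gamma_j(\tau)-y_j|<H/2$, and $\ell_j(y_j)\ge H/2$.

Consider a tree edge directed from $j$ to $k$ away from $r$, and let $(\alpha,\beta)$ be the node coordinates of its triple. Apply (6) at the two times at which $\gamma_j=\alpha\pm\kappa H$. It shows that $\beta$ is within $\kappa H$ of the interval between the corresponding values of $\gamma_k$. Therefore
$$|\theta_k-y_k|\le(1+\tfrac1{2n})\big(|\theta_j-y_j|+4\kappa H\big)+4\kappa H.$$
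By induction, $|\theta_j-y_j|\le20n\kappa H$ throughout the ball. For $\kappa\le1/(100n)$, all times used are in the range above, and $|\theta_j-y_j|\le\ell_j(y_j)/2$. In particular, $y_j$ is in the prescribed state interval.

Edges inside a ball contribute zero to $\sigma(x,y)$. An edge between balls has $w_eH^2\le W^2\eta$ for the values $H$ of both balls. Let $u$ be its given triple and $u^*$ its triple at $y$. Then $2u-u^*$ is also exact, and Lemma 3 gives
$$F_e(u^*)\le F_e(u^*)+F_e(2u-u^*)\le2F_e(u)+A\kappa^2\eta.$$
Sum over the edges and take $\kappa$ small enough. ∎

## 5. The extended formulation

### 5.1. Construction

Let $\Lambda=\lceil\log_2(n/\varepsilon)\rceil$. Take $\kappa$ from Lemma 6, and let $B=12A$ with $A\ge1$ from Lemma 4. We later choose an integer $M\ge2$ and then a small $\delta>0$, with $M$ and $1/\delta$ polynomial in $n$ and $\Lambda$. The symbol $\bar\delta$ denotes $\delta$ times a polynomial in $n$ and $M$. Since $\delta$ is chosen last, $\bar\delta$ can be made smaller than any given inverse polynomial in $n$, $\Lambda$ and $M$.

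Choose $\eta_0=(n/\varepsilon)^{O(1)}$ so large that $\sigma\le\kappa^2\eta_0$ on $Z$ for all inequalities retained in Section 4.1. Also require every $\sqrt{\eta_0/w_e}$ to exceed twice the absolute value of every wall. *Level* $s$ has accuracy $\eta_s=\eta_0M^{-s}$. The last level $L=O(\Lambda)$ is the first with $\eta_L\le\varepsilon$.

Divide each state interval into *pieces* of two kinds:

- its endpoints, of length zero;
- the maximal dyadic subintervals $I$ whose distance to the walls is at least $|I|$, provided $|I|\ge\varepsilon_1$.

Here $\varepsilon_1=(\varepsilon/n)^{O(1)}$ is a power of two. A piece carries its state. Each variable has $O(\Lambda)$ pieces, and $|I|\le d_i\le4|I|$ on a piece $I$.

Let $Z_0\subseteq Z$ be the finite set on which every $y_i$ is an endpoint of its state interval or a multiple of $\varepsilon_1$ in a piece. Consecutive values in a state interval are $O(\varepsilon_1)$ apart. For small enough $\varepsilon_1$, every point of $Z$ is therefore an average of points of $Z_0$, over which $q$ increases by at most $\varepsilon$ on average.

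A *coordinate* is a function $y_i$ or $y_i-y_j$. A *mesh* is a power of two between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. We allow three kinds of *queries* to a point of $Z_0$:

1. the piece $I_i$ of variable $i$;
2. the *scale* $\hat h_i^s=\min_j\max\{|I_j|,\sqrt{\eta_s}\rho(i,j)\}$, together with the least minimizing $j$;
3. the residue $\lfloor u/\mu\rfloor\bmod p$, for a coordinate $u$, a mesh $\mu$ and a modulus $p\le\bar p$.

The bound $\bar p$ is a sufficiently large polynomial in $n$ and $\Lambda$. Note that prescribing the answer to a query of the second kind imposes a separate condition on each $I_j$.

An *atom* is a subset $T$ of $Z_0$ defined by prescribing the answers to at most $r_0$ queries, where $r_0$ is a sufficiently large absolute constant. The *features* are the nonnegative functions
$$1_T,\qquad1_T\,\{u/\mu\},\qquad1_T\,(1-\{u/\mu\}).$$
There are polynomially many of them.

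The formulation has one nonnegative variable for each feature. The variable of the constant feature equals $1$. The variables satisfy a basis of the linear relations that hold among the features on $Z_0$. A feasible solution is thus a linear functional $\widetilde{\mathbb E}$ on the span of the features. We write $\widetilde{\mathbb P}(T)=\widetilde{\mathbb E}1_T$. Nonnegativity of the variables gives the following rule.

> **(R)** Suppose at most $r_0$ adaptively chosen queries partition $Z_0$ into atoms. Suppose that on each nonempty atom $f$ equals an affine expression in fractional parts $\{u/\mu\}$, and that this expression is nonnegative when those parts range independently over $[0,1]$. Then $\widetilde{\mathbb E}f\ge0$.

In particular, $\widetilde{\mathbb P}$ is an ordinary probability on any bounded number of queries. Each use of (R) below involves a bounded number of nodes and levels. This determines $r_0$.

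For a difference $y_i-y_j$, let $\mu_s=\lfloor\delta\sqrt{\eta_s/w_{ij}}\rfloor_2$. Let $g_3^s$ be the piecewise linear interpolant of $g_3$ on $\mu_s\mathbb Z$. The function $g_3^0$ has polynomially many relevant segments. The function $g_3^{s+1}-g_3^s$ has period $\mu_s$ and at most $2\sqrt M$ segments per period. Hence
$$\bar q=\sum_{e=ij}g_3^L(y_i-y_j)$$
lies in the span of the features. For small $\delta$ we have $q\le\bar q\le q+\varepsilon$. Define
$$P=\{(\widetilde{\mathbb E}x,\ \widetilde{\mathbb E}y,\ t):\ \widetilde{\mathbb E}\text{ feasible},\ \ t\ge\widetilde{\mathbb E}\bar q-2\varepsilon\}.\tag{10}$$

Averages over $Z_0$ are feasible, so $\operatorname{conv}(\widehat S)\subseteq P$. Querying the piece of each variable shows that $P$ satisfies (1). By Theorem 1, it remains to prove that
$$\widetilde{\mathbb E}[\sigma-q+\bar q]\ge-\varepsilon\tag{11}$$
for each retained chain inequality. Fix such an inequality and a feasible $\widetilde{\mathbb E}$. The objects defined from here on may depend on the inequality; the formulation does not.

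### 5.2. Recovering coordinates from residues

Write $\ell^s$ for the lengths at accuracy $\eta_s$. Then $\ell^{s+1}\le\ell^s\le\sqrt M\ell^{s+1}$, and the same inequalities hold for $\hat h^s$.

For $\chi\le1$, the *$\chi$-cells* of node $i$ at level $s$ are the maximal dyadic subintervals $I$ of its pieces with $|I|\le\chi\ell_i^s(\theta)$ for all $\theta\in I$. Endpoint pieces are cells as well. Maximality and the Lipschitz property give
$$\chi\ell_i^s(\theta)/4\le|I|\le\chi\ell_i^s(\theta)\qquad(\theta\in I).\tag{12}$$
The cells are refined as $s$ grows. Let $g_1^s,g_2^s$ be the linear interpolants on the $\delta$-cells, and put $F_e^s=g_1^s+g_2^s+g_3^s$. By Lemma 3,
$$|g_k^s-g_k|\le\bar\delta\eta_s.\tag{13}$$

We now define a *guess* for each coordinate at each level. A guess may be wrong or undefined. At level $0$, and for a node on an endpoint piece, the guess is the true value.

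*Nodes.* Otherwise, query the piece and $h=\hat h_i^s$, and put $\mu_s=\lfloor\delta h/(4B)\rfloor_2$. A dyadic interval of length $\mu_s$ is *admissible* if it contains a point $\theta$ of the piece with
$$\operatorname{dist}(\theta,\Gamma_i)\le Bh,\qquad\ell_i^s(\theta)\ge h/B.\tag{14}$$
By (12), such an interval lies in one $\delta$-cell. The guess $\hat y_i^s$ is the point of $y_i+p\mu_s\mathbb Z$ that lies in an admissible interval, if there is one.

*Differences.* If both node guesses are defined, apply Lemma 5(b) at level $s$ to the left endpoints of their intervals. Enlarge the resulting interval by $\sqrt{\eta_s/w_e}$ on each side, and cover it by $p$ consecutive dyadic intervals of the mesh $\mu_s$ of the difference. The guess is the point of $y_i-y_j+p\mu_s\mathbb Z$ in this window.

*Choice of $p$.* We need $p$ to exceed a polynomial $p_0$, so that the windows exist. We also need distinct admissible intervals for the same $i,s,h$ to have incongruent indices modulo $p$, so that guesses are unique. There are polynomially many differences of such indices, each of size $2^{O(\Lambda)}$. Multiply their absolute values together with $1,\dots,p_0$. The product has polynomially many bits. By Section 2.2, some polynomially bounded $p$ does not divide it. Fix this $p$.

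We record three properties of the guesses.

- A bounded number of queries expresses a guess as a known multiple of $\mu_s$ plus $\mu_s\{u/\mu_s\}$, or as a known endpoint. This includes level $0$, where only polynomially many grid intervals occur and each lies in one $\delta$-cell.
- The ratio $\mu_s/\mu_{s+1}$ is an integer of size at most $2\sqrt M$. So a bounded number of queries decides whether consecutive guesses agree. By (12), it also locates a guess in its cell of the next level.
- The guess of level $s$ is congruent to the true value modulo $p\mu_{s+1}$. If it lies in an admissible interval, or in the window, of level $s+1$, then the two guesses agree.

For an edge, let $u$ be its true triple and $\hat u^s$ its triple of guesses. The *box* of $\hat u^s$ is the product of its three grid intervals, with a single point for an endpoint piece.

An edge is *regular at level $s\ge1$* if both of the following hold:

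1. $\hat u^s$ and $\hat u^{s-1}$ are defined and equal;
2. the box of $\hat u^s$ is $5\delta$-close, at level $s$, to an exact triple $u^\circ$ with $F_e(u^\circ)\le\kappa^2\eta_s$.

At level $0$ the second condition always holds, and we call every edge regular. For each box and states satisfying it, fix one such *anchor* $u^\circ$ and its number $\nu^s$ from Lemma 5(a).

An edge is *costly at level $s<L$* if it is regular at level $s$, is not regular at level $s+1$, and has $F_e(u^\circ)>\kappa^2\eta_{s+1}/2$. Put
$$a_s=\sum_e\widetilde{\mathbb P}(e\text{ costly at }s),\qquad\zeta_s=\sum_{s'\le s}\sum_e\widetilde{\mathbb P}(e\text{ not regular at }s').$$
Thus $\zeta_0=0$.

The three guesses of an edge need not have defect zero, so we next control the defect. For an edge that is regular at level $s<L$, let
$$r=\max_k\ell^{s+1}(u_k^\circ),\qquad\omega=\lfloor\delta r\rfloor_2,\qquad K=\lfloor80\sqrt M\rfloor_2.$$
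Call the edge *aligned* if $\lfloor\hat u_k^s/\omega\rfloor\equiv\lfloor u_k/\omega\rfloor\pmod K$ for $k=1,2,3$.

**Lemma 7.** *An aligned edge has $|\partial\hat u^s|\le3\omega$. Moreover,*
$$\sum_e\widetilde{\mathbb P}(e\text{ regular at }s\text{ but not aligned})\le\zeta_s,\tag{15}$$
$$\sum_e\Big|\widetilde{\mathbb E}\big[1_{e\text{ regular at }s\text{ and }s+1}\,(\nu^{s+1}-\nu^s)\,\partial\hat u^s\big]\Big|\le\bar\delta\eta_s\zeta_s.\tag{16}$$

*Proof.* Work on the event that $e$ is regular at level $s$, and keep its $\omega$ fixed. In this proof, replace undefined guesses by true values. For $s'\le s$, let $I_{s'}$ indicate that one of the three congruences fails for $\hat u^{s'}$. With fractional parts taken componentwise, let
$$V_{s'}=\omega\,\partial\big(\{\hat u^{s'}/\omega\}-\{u/\omega\}\big).$$
Since $K$, $\omega$ and all meshes are powers of two, a bounded number of queries determines $I_{s'}$ and makes $V_{s'}$ affine in fractional parts.

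We have $I_0=V_0=0$. Neither quantity changes from level $s'-1$ to $s'$ unless $e$ is not regular at $s'$, and then the changes are at most $1$ and $3\omega$. Telescoping $I_s$ and applying (R) proves (15).

Closeness to the anchor gives $|\partial\hat u^s|\le15\delta\sqrt Mr\le30\sqrt M\omega$. If the edge is aligned, then $\partial\hat u^s=\partial(\hat u^s-u)\equiv V_s\pmod{K\omega}$. Since $|V_s|\le3\omega$, it follows that $\partial\hat u^s=V_s$.

Suppose that $e$ is also regular at level $s+1$. In a coordinate attaining $r$, the two anchors are within $\bar\delta r$ of each other. Comparing slopes in this coordinate, Lemmas 3 and 5 give $|\nu^{s+1}-\nu^s|\le A\eta_s/r$. Now write
$$\partial\hat u^s=I_s\,(\partial\hat u^s-V_s)+\sum_{s'=1}^s(V_{s'}-V_{s'-1}).$$
After multiplication by $\nu^{s+1}-\nu^s$, each term is bounded by $\bar\delta\eta_s$ in the sense of (R). The first is supported on the event in (15), and the others on failure of regularity at $s'$. This proves (16). ∎

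### 5.3. The probability of failure

**Lemma 8.** *For $s<L$ we have $\zeta_{s+1}\le G\sqrt M\,(a_s+\zeta_s)$, where $G$ is polynomial in $n$ and $\Lambda$ and does not depend on $M$, $\delta$ or $p$.*

*Proof.* **Labels.** The *label* of node $j$ is the $\kappa$-cell of level $s+1$ that contains $\hat y_j^s$, or $\bot$ if the guess is undefined. Since $\delta\sqrt M\le\kappa$, the grid interval of the guess determines the label. Order the labels by position, breaking ties by state, with $\bot$ first.

The scale $\hat h_j^s$ takes $O(n+\Lambda)$ values $h$. By (12) and (14), the labels of positive length belonging to $h$ have length at least $\kappa h/(4B\sqrt M)$ and come within $Bh$ of $\Gamma_j$. At level $0$ there are $O(\sqrt M/\kappa)$ labels per piece. So each node has at most $G_0\sqrt M$ labels, where $G_0$ is polynomial in $n$ and $\Lambda$.

For a cell $I$, let $I^+$ be the closure of the union of the intervals $[\theta-\kappa\ell_j^{s+1}(\theta),\ \theta+\kappa\ell_j^{s+1}(\theta)]$ over $\theta\in I$. The endpoints of $I^+$ are nondecreasing in $I$.

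Call labels $I,I'\ne\bot$ *compatible* on $e$ if some exact triple with node coordinates in $I^+\times I'^+$ has $F_e\le\kappa^2\eta_{s+1}$. Call $e$ *bad* if it is costly or not regular at level $s$. An edge that is not bad has compatible labels, as its anchor of level $s$ or of level $s+1$ shows.

**Coupling.** Fix a node $i$. Let $E$ be the event that the scale query for $i$ at level $s+1$ has a given answer, with scale $h$. If $\widetilde{\mathbb P}(E)>0$, conditioning on $E$ gives consistent distributions for single labels and for pairs of labels. Couple the single-label distributions monotonically, by taking the same uniform quantile in each.

Consider an edge $jk$ with $j,k\ne0$ and incompatible cells $I,I'$. The rectangle $I^+\times I'^+$ misses the curve $(\gamma_j,\gamma_k)$, so it lies on one side of it, say below. The function $D_{jk}$ does not decrease away from the curve. Hence every pair with first label at least $I$ and second label at most $I'$ is incompatible. Among all couplings, the monotone one minimizes the probability of this quadrant. That probability is therefore at most $\widetilde{\mathbb P}(jk\text{ bad}\mid E)$.

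At most $2G_0\sqrt M$ such quadrants cover the incompatible pairs of cells, two for each $I$. Incompatibility on an edge $j0$ depends on one label only, as does the occurrence of $\bot$. So the coupled labels are compatible on every edge, except with probability at most
$$(2G_0\sqrt M+1)\sum_e\widetilde{\mathbb P}(e\text{ bad}\mid E).\tag{17}$$

**Node guesses persist.** Take a fully compatible tuple in the support of the coupling, and any points $\theta_j$ in its labels. By (12), Lemma 6 applies at level $s+1$ and yields $y^*$ with slack at most $\eta_{s+1}$.

The pieces $I_j$ containing the $\theta_j$ satisfy the separate conditions that define $E$. Since $|y_j^*-\theta_j|\le d_j(y_j^*)/2$, we have $|I_j|/2\le d_j(y_j^*)\le8|I_j|$. Hence $h/2\le h_i(y^*)\le8h$. By Lemma 4 and the choice of $B$, the point $\theta_i$ satisfies (14) at level $s+1$.

The point $\theta_i$ was arbitrary in its label. So on $E$ this label forces $\hat y_i^{s+1}=\hat y_i^s$. The coupling preserves the distribution of the label of $i$. Averaging (17) over $E$ therefore gives
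$$\widetilde{\mathbb P}(\hat y_i^s,\hat y_i^{s+1}\text{ are not both defined and equal})\le(2G_0\sqrt M+1)(a_s+\zeta_s).\tag{18}$$

**Regularity persists.** Suppose that $e$ is not bad, is aligned, and keeps both node guesses. We claim that $e$ is regular at level $s+1$. Since $e$ is not costly, we may assume that its anchor has $F_e(u^\circ)\le\kappa^2\eta_{s+1}/2$.

The triple $\hat u^s$ is $\bar\delta$-close to $u^\circ$ at level $s+1$. So $\hat u_3^s$ lies in the window of level $s+1$, and the third guess persists too.

Make $\hat u^s$ exact by changing a coordinate that attains $r$. By Lemma 7 the change is at most $3\delta r$. By Lemma 5(a), the resulting triple has
$$F_e\le\kappa^2\eta_{s+1}/2+\bar\delta\eta_s\le\kappa^2\eta_{s+1}.$$
The sides of the new box are at most $\delta$ times the lengths of level $s+1$. These lengths agree within a factor $1+\bar\delta$ at all the points involved. So the new box is $5\delta$-close to the resulting triple, which proves the claim.

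Thus an edge that is not regular at level $s+1$ is bad, is not aligned, or loses a node guess. Sum over the edges and use (15) and (18). ∎

### 5.4. Proof of the main result

*Proof of Theorem 2.* For each edge, define
$$\Delta_e^s=\sum_{k=1}^2(g_k^{s+1}-g_k^s)(\hat u_k^s)+(g_3^{s+1}-g_3^s)(u_3),$$
omitting a node term if its guess is undefined. By (13), $|\Delta_e^s|\le\bar\delta\eta_s$.

The functions attached to a node add up to an affine function. They use the same cells and the same guess, so their increments cancel. Consequently, on $Z_0$,
$$\sigma-q+\bar q=\sum_e\Big(F_e^0(u)+\sum_{s<L}\Delta_e^s\Big).\tag{19}$$

Let $\Pi_e^s=F_e^s(\hat u^s)-\nu^s\partial\hat u^s$ if $e$ is regular at level $s$, and $\Pi_e^s=0$ otherwise. In the regular case, Lemma 5(a) and (13) give
$$|\Pi_e^s-F_e(u^\circ)|\le\bar\delta\eta_s\tag{20}$$
throughout the box. Since $\Pi_e^0=F_e^0(u)$, the right side of (19) equals
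$$\sum_e\Big(\Pi_e^L+\sum_{s<L}R_e^s\Big),\qquad\text{where }R_e^s=\Pi_e^s+\Delta_e^s-\Pi_e^{s+1}.$$

There are three cases.

- *The edge is regular at levels $s$ and $s+1$.* The guesses agree. By periodicity, the increment of $g_3$ is the same at $u_3$ and at $\hat u_3^s$. Hence $R_e^s=(\nu^{s+1}-\nu^s)\partial\hat u^s$, and (16) applies.
- *The edge is regular at level $s$ but not at $s+1$.* By (20), $R_e^s\ge F_e(u^\circ)-\bar\delta\eta_{s+1}$. Here $F_e(u^\circ)\ge0$, and $F_e(u^\circ)>\kappa^2\eta_{s+1}/2$ if the edge is costly.
- *The edge is not regular at level $s$.* By (20), $\Pi_e^{s+1}\le\eta_{s+1}$. Hence $R_e^s\ge-(\bar\delta+1/M)\eta_s$.

The inequalities hold on whole boxes, so (R) applies to them. Also $\sum_e\widetilde{\mathbb E}\Pi_e^L\ge-\bar\delta\eta_L\ge-\varepsilon$. Put
$$\mathcal A=\sum_{s<L}\eta_{s+1}a_s,\qquad\mathcal Z=\sum_{s\le L}\eta_s\zeta_s.$$
We obtain
$$\widetilde{\mathbb E}[\sigma-q+\bar q]\ \ge\ \tfrac12\kappa^2\mathcal A-(\bar\delta+1/M)\mathcal Z-\varepsilon.\tag{21}$$

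Multiply Lemma 8 by $\eta_{s+1}$ and sum over $s$. This gives $\mathcal Z\le G\sqrt M\,\mathcal A+(G/\sqrt M)\mathcal Z$. Choose $M$ with $\sqrt M\ge8G/\kappa^2$, so that $\mathcal Z\le2G\sqrt M\,\mathcal A$. Then choose $\delta$ small enough for all the preceding estimates and for $\bar\delta\le1/M$. Now
$$(\bar\delta+1/M)\mathcal Z\le\frac{4G}{\sqrt M}\,\mathcal A\le\tfrac12\kappa^2\mathcal A,$$
and (21) proves (11). By (10) and Theorem 1, every $(x,y,t)\in P$ has $(x,y,t+3\varepsilon)\in\operatorname{conv}(\widehat S)$.

The numbers $M$, $1/\delta$ and $\bar p$ are polynomial in $n$ and $\Lambda$, and hence so is the size of the formulation. Undo the normalization, shifting $t$ to account for the perturbation of $Q$. This gives the required polyhedron for $\widehat S$, and its affine image is the one for $S$.

It remains to compute the equations for rational data. The linear relations among the features form the kernel of their Gram matrix over $Z_0$. An entry of this matrix involves the values of a bounded number of variables, and the scale queries impose separate conditions on the pieces of all the others. The other variables therefore contribute a product of explicit counts.

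Enumerate the pieces of the variables involved, and introduce integer variables for their grid indices, floors and quotients. What remains is the sum of a polynomial of degree at most two over the integer points of a rational polytope of fixed dimension. By Section 2.2 it can be computed in polynomial time. Gaussian elimination then gives the equations. ∎

**Corollary 1.** *For rational $Q$ and bounds, and an integer $T$, one can construct a linear formulation in time polynomial in the input length and $T$ with the following property. For every rational objective $a'x+b'y+t$ of bit length at most $T$, an optimal solution over $S$ is recovered in polynomial time from any optimal solution of the linear program.*

*Proof.* Work with $\widehat S$. For fixed binary $x$, the optimal value is that of a rational convex quadratic program, so it has polynomial bit length. Choose $\varepsilon$, with $\log(1/\varepsilon)$ polynomial, such that any two distinct values of this kind differ by more than $\varepsilon R$.

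Let $(x,y,t)$ be optimal over $P$. Then $(x,y,t+\varepsilon R)$ lies in $\operatorname{conv}(\widehat S)$, and its value is within $\varepsilon R$ of the mixed-integer optimum. By (3), some member of the chain obtained by sorting $x$ is within $\varepsilon R$ of optimal, and is therefore optimal. Solving the $m+1$ convex quadratic programs along this chain finds it. ∎

## 6. Conclusions

We have extended the two-variable convex hull of [2] to every M-matrix and arbitrary bounds. We have also shown that this convex hull has linear formulations of size polynomial in the dimension and in the number of bits of accuracy, including for singular and ill-conditioned matrices.

The degree of the polynomial is large, and we do not propose (10) for direct computation. For cutting planes, the proof of Theorem 1 separates the exact convex hull with one convex quadratic program. Whether $\operatorname{conv}(S)$ has an exact conic formulation of polynomial size is not settled here.
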